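# Nonconvex–Concave Minimax Problems of Bounded KL Diameter Have Exact-Oracle Complexity Θ(ε^{-8/3})

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the Adam-type descent–ascent method ALSO [1] combines Euclidean smoothness with a dual set of bounded Kullback–Leibler (KL) diameter. For exact gradients it states an $O(\varepsilon^{-6})$ bound. We find the best possible bound under these assumptions when the oracle returns exact values and gradients. For smoothness $\ell$, initial gap $\Delta$, KL diameter $D^2\le1$, Lipschitz constant $L\ge\sqrt{\ell\Delta}$, small $\varepsilon$ and unrestricted dimensions, it is $\Theta(\ell^{5/3}D^{2/3}\Delta\,\varepsilon^{-8/3})$, up to universal constants. The lower bound holds for all randomized algorithms. The upper bound, which counts oracle calls only, beats the rate $\varepsilon^{-3}$ that is optimal for bounded Euclidean diameter. We also show that methods built from linear combinations of gradients and Euclidean projections need $\Omega(\varepsilon^{-3}/\log(1/\varepsilon))$ calls. So no tuning makes ALSO, anchored at its starting point, optimal on its own problem class.

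---

**Algorithm 1** ALSO [1], with exact gradients

**Require:** $(x_0,y_0)$, anchor $y_{\rm reg}$, step sizes $(\eta_x,\eta_y)$, $\beta\in[0,1]$

1. **for** $t=0,1,\dots$ up to the horizon **do**
2. &emsp;$d_t\leftarrow$ an exponential average of the $x$-gradients so far, divided by Adam's scalar normalizer
3. &emsp;$x_{t+1}\leftarrow x_t-\eta_xd_t$
4. &emsp;$y_{t+1}\leftarrow\Pi_{\mathcal Y}\big(\beta y_t+(1-\beta)y_{\rm reg}+\eta_y\nabla_yf(x_t,y_t)\big)$
5. **return** a randomly chosen iterate $x_t$

---

**Algorithm 2** Proximal level method with Wills centers (for $\ell=1$; in general use $f/\ell$ and $\varepsilon/\ell$)

**Require:** $(x_0,y_0)$, accuracy $\varepsilon$, width bound $w$. The width and the center $c_\tau$ are given in Definition 0.5.

1. $z\leftarrow x_0$, $\;B\leftarrow3w+\varepsilon$
2. **loop**
3. &emsp;Let $F(x,y)=f(x,y)+\|x-z\|^2$ and $v(x,y)=F(x,y)-\|\nabla_xF(x,y)\|^2$
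4. &emsp;$a\leftarrow z$; **while** $\|\nabla_xF(a,y_0)\|>B$ **do** $a\leftarrow z-\frac12\nabla_xf(a,y_0)$
5. &emsp;$b\leftarrow\arg\max_{p\in\mathcal Y}\langle\nabla_yf(a,y_0),p\rangle$, $\;\Gamma\leftarrow5B^2$
6. &emsp;**while** $\Gamma>\varepsilon^2/256$ **do** (one *phase*)
7. &emsp;&emsp;$N\leftarrow\lceil2(B^2/\Gamma)^{1/3}\rceil$, $\;\alpha\leftarrow1/N$, $\;\tau\leftarrow\sqrt{N\Gamma/40}$, $\;K\leftarrow\mathcal Y$, $\;v_0\leftarrow v(a,b)$
8. &emsp;&emsp;**while** $K\ne\emptyset$ and $v(a,b)<v_0+\Gamma/4$ **do** (one *pass*)
9. &emsp;&emsp;&emsp;$c\leftarrow c_\tau(K)$, $\;y\leftarrow(1-\alpha)b+\alpha c$
10. &emsp;&emsp;&emsp;$x\leftarrow a$; repeat four times $x\leftarrow z-\frac12\nabla_xf(x,y)$
11. &emsp;&emsp;&emsp;$K\leftarrow\{p\in K:F(x,y)+\langle\nabla_yf(x,y),p-y\rangle\ge v_0+3\Gamma/4\}$
12. &emsp;&emsp;&emsp;**if** $K\neq\emptyset$ and $\operatorname{dist}(c,K)\le2\tau$ **then** $(a,b)\leftarrow\big(x,(1-\alpha)b+\alpha\Pi_K(c)\big)$
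13. &emsp;&emsp;$\Gamma\leftarrow3\Gamma/4$
14. &emsp;**if** $\|a-z\|\le3\varepsilon/8$ **then return** $z$ **else** $z\leftarrow a$

---

We study $\min_{x\in\mathbb R^m}\Phi(x)$, where $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ and $f$ is differentiable. Unmarked norms and the projections $\Pi$ are Euclidean. The probability simplex in $\mathbb R^n$ is $\Sigma_n$.

**Definition 0.1** (ε-Stationary Point). The Moreau envelope of $\Phi$ is
$$\Phi_{1/2\ell}(x)=\min_{x'}\{\Phi(x')+\ell\|x'-x\|^2\},$$
and $\operatorname{prox}(x)$ denotes the minimizer. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla\Phi_{1/2\ell}(x)\|\le\varepsilon$.

We use the standard identity $\nabla\Phi_{1/2\ell}(x)=2\ell(x-\operatorname{prox}(x))$, valid for $\ell$-smooth $f$ and compact $\mathcal Y$ [2]. The problem class is that of [1, Assumption 0.9], with the initial gap measured as in that paper.

**Assumption 0.2.**

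1. $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^m\times\mathcal Y$. Every $f(\cdot,y)$ is $L$-Lipschitz and every $f(x,\cdot)$ is concave.
2. $\mathcal Y\subseteq\Sigma_n$ is closed and convex, contains $y_0$, and satisfies $\sup_{p,q\in\mathcal Y}D_{\rm KL}(p\,\|\,q)\le D^2$.
3. $\Phi_{1/2\ell}(x_0)-\inf\Phi_{1/2\ell}\le\Delta$.

**Definition 0.3** (Oracle Model). A call at $(x,y)\in\mathbb R^m\times\mathcal Y$ returns $f(x,y)$ and $\nabla f(x,y)$. An algorithm knows $\mathcal Y$ and all parameters. Its queries and its output $\hat x$ are measurable functions of a random seed and the earlier answers. It *fails* on an instance if $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat x)\|>\varepsilon$.

**Definition 0.4** (Projected Span Method). Such a method keeps subspaces $\mathcal A\subseteq\mathbb R^m$ and $\mathcal B\subseteq\mathbb R^n$, both initially $\{0\}$. It has two operations.

- It may call the oracle at a feasible point of $(x_0+\mathcal A)\times(y_0+\mathcal B)$, then add $\nabla_xf$ to $\mathcal A$ and $\nabla_yf$ to $\mathcal B$.
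- At no cost, it may add $\Pi_{\mathcal Y}(y_0+b)-y_0$ to $\mathcal B$ for any $b\in\mathcal B$.

Its output lies in $x_0+\mathcal A$.

Two-timescale gradient descent ascent is a projected span method. So is Algorithm 1 with $y_{\rm reg}=y_0$, for all step sizes, all $\beta$ and all Adam parameters, even adaptively chosen ones.

**Definition 0.5** (Width and Wills Center). Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Its Gaussian width is $w(K)=\mathbb E\max_{p\in K}\langle g,p\rangle$, where $g\sim\mathcal N(0,I)$. For $\tau>0$ put
$$\kappa_K(\xi)=(2\pi\tau^2)^{-n/2}e^{-\operatorname{dist}(\xi,K)^2/(2\tau^2)},\qquad W_\tau(K)=\int\kappa_K,\qquad c_\tau(K)=\frac{\int\xi\,\kappa_K(\xi)\,d\xi}{W_\tau(K)}.$$
Up to scaling, $W_\tau$ is the Wills functional of convex geometry.

**Theorem 0.6** (Main). *There are universal constants $C,c_0>0$ such that the following hold under Assumption 0.2, in the model of Definition 0.3.*

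*(i) Algorithm 2 with $w=\sqrt2D$ returns an $\varepsilon$-stationary point after a number of calls at most*
$$C\Big(1+\frac{\ell\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\ell D}{\varepsilon}\Big)^{2/3}.$$

*For the lower bounds, let $0<D\le1$, $L^2\ge\ell\Delta$ and $0<\varepsilon\le c_0\min\{\ell D,\sqrt{\ell\Delta}\}$. The instances have $x_0=0$ and uniform $y_0$, and their dimensions depend on the parameters.*

*(ii) Every randomized algorithm fails on some instance if its number of calls is at most*
$$c_0\,\frac{\ell\Delta}{\varepsilon^2}\Big(\frac{\ell D}{\varepsilon}\Big)^{2/3}.$$

*(iii) Every projected span method fails on some instance if its number of calls is at most*
$$c_0\,\frac{\ell\Delta}{\varepsilon^2}\cdot\frac{\ell D^2}{\varepsilon\Lambda},\qquad\text{where }\Lambda=\ln\frac{\ell^2\Delta}{\varepsilon^3}.$$

**Discussion.** For exact gradients and fixed momentum, the leading term stated in [1] is $\ell^3L^2D^2\Delta/\varepsilon^6$, as for gradient descent ascent [2]. Accelerated methods reach $\tilde O(\varepsilon^{-3})$ when the Euclidean diameter is bounded [3, 4], and [5] removes the logarithms from the leading term. On that larger class the exponent 3 is optimal, both for zero-respecting methods [6] and for deterministic methods [7]. Randomized finite-sum lower bounds appear in [8]. To our knowledge, $\varepsilon^{-3}$ was also the best rate proved under Assumption 0.2. Theorem 0.6 shows that the true exponent there is $8/3$, and that projected span methods cannot lower the exponent 3.

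The closest work on the upper bound concerns convex minimization over the $\ell_1$ ball with Euclidean smoothness. There, level methods with Steiner points or other stable centers reach error $\tilde O(T^{-3})$ after $T$ calls [9, 10]; see [11] for quadratics. The cube-root acceleration comes from these papers, and our coupling step follows Lan's accelerated level method [12]. For part (i) we add a dimension-free bound on the width in terms of the KL diameter. We also use a center and an inexact primal step that lose no logarithm.

The lower bounds build on the chain and radial truncation of Carmon et al. [13], the smooth tail gate of Arjevani et al. [14], and the smoothed maxima of Guzmán and Nemirovski [15]. Placing a dual obstacle between primal links goes back to [16, 17]. Those constructions, like [6], give each link its own dual block. For part (ii), all links share one cube, which keeps the KL diameter independent of the length of the chain.

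Algorithm 2 uses function values and exact centers, and we make no claim about its running time. Parts (ii) and (iii) also apply at any noise level $\sigma\ge0$, because an exact oracle is admissible. We do not determine the optimal noise-dependent term.

We begin the proofs with the geometry behind part (i).

**Lemma 0.7** (KL diameter bounds the width). *Under Assumption 0.2, $w(\mathcal Y)\le\sqrt2D$. Every compact convex $K$ has Euclidean diameter at most $3w(K)$.*

*Proof.* Fix $q\in\mathcal Y$ and $t>0$. For all $p\in\mathcal Y$, the Gibbs variational inequality gives
$$t\langle g,p\rangle\le D^2+\ln\sum_iq_ie^{tg_i}.$$
Maximize over $p$, take expectations and apply Jensen's inequality. This gives $t\,w(\mathcal Y)\le D^2+t^2/2$, and we optimize over $t$.

For $p,q\in K$ we have $w(K)\ge\mathbb E\max\{\langle g,p\rangle,\langle g,q\rangle\}=\|p-q\|/\sqrt{2\pi}$. □

**Lemma 0.8** (Properties of the Wills center). *Let $K'\subseteq K$ be nonempty compact convex sets. Then:*

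*(a) $1\le W_\tau(K')\le W_\tau(K)\le e^{w(K)/\tau}$;*

*(b) $c_\tau(K)\in K$;*

*(c) if $\operatorname{dist}(c_\tau(K),K')>2\tau$, then $W_\tau(K')\le\frac34W_\tau(K)$.*

*Proof.* (a) The functional is monotone and equals 1 on singletons. The McMullen–Vitale inequality [18, 19] states that, for compact convex $A$,
$$\mathbb E\exp\max_{p\in A}\big(\langle g,p\rangle-\tfrac12\|p\|^2\big)\le e^{w(A)}.$$
For $A=K/\tau$, the substitution $\xi=\tau g$ shows that the left side is $W_\tau(K)$.

(b) The gradient $\nabla\kappa_K(\xi)=-\tau^{-2}(\xi-\Pi_K\xi)\kappa_K(\xi)$ integrates to zero. Hence $c_\tau(K)$ is an average of the points $\Pi_K\xi\in K$.

(c) Write $c=c_\tau(K)$. Choose a unit vector $\nu$ with $\langle\nu,p-c\rangle\le-2\tau$ for all $p\in K'$, and let $\mathcal H=\{\xi:\langle\nu,\xi-c\rangle\ge0\}$. For $\xi\in\mathcal H$ and $p\in K'$,
$$\|\xi-p\|^2-\|\xi-2\tau\nu-p\|^2=4\tau\langle\nu,\xi-p\rangle-4\tau^2\ge4\tau^2.$$
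Thus $\kappa_{K'}(\xi)\le e^{-2}\kappa_{K'}(\xi-2\tau\nu)$ on $\mathcal H$.

By Grünbaum's inequality for log-concave densities [20], a halfspace containing the mean has probability at least $1/e$. This applies to $\kappa_K/W_\tau(K)$ and $\mathcal H$. Using $\kappa_{K'}\le\kappa_K$ outside $\mathcal H$, we get
$$W_\tau(K')\le(1-e^{-1})W_\tau(K)+e^{-2}W_\tau(K').$$
The ratio $W_\tau(K')/W_\tau(K)$ is therefore at most $e/(e+1)<3/4$. □

For the next two lemmas let $\ell=1$, and let $\mathcal Y$ be any compact convex set with $w(\mathcal Y)\le w$. Its diameter is at most $B$.

Fix $z$. Each $F(\cdot,y)$ is 1-strongly convex and 3-smooth. Its minimizer $x(y)$ is the fixed point of the $\frac12$-contraction $x\mapsto z-\frac12\nabla_xf(x,y)$. By the minimax theorem, $F$ has a saddle point $(x^*,y^*)$, and $x^*=\operatorname{prox}(z)$. Let $F^*$ be the saddle value and put
$$F_{x,y}(p)=F(x,y)+\langle\nabla_yf(x,y),p-y\rangle.$$
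Concavity, smoothness and the saddle property give
$$F_{x,y}(p)\ge F(x,p)\ge F_{x,y}(p)-\tfrac12\|p-y\|^2,\qquad F_{x,y}(y^*)\ge F^*.\tag{1}$$
Strong convexity and Young's inequality give
$$F(x,b)\ge v(a,b)+\tfrac14\|x-a\|^2\qquad\text{for all }x,a\in\mathbb R^m,\ b\in\mathcal Y.\tag{2}$$

**Lemma 0.9** (One phase). *Suppose that $F^*-v(a,b)\le\Gamma\le5B^2$ when a phase starts. Then the phase has at most $4N+1$ passes, after which $F^*-v(a,b)\le3\Gamma/4$.*

*Proof.* We have $N\ge2$, so $\alpha\le\frac12$. All queries are feasible by Lemma 0.8(b). After line 10, $\|x-x(y)\|\le\frac1{16}\|a-x(y)\|$. Hence $\|x-x(y)\|\le\frac1{15}\|x-a\|$ and
$$\|\nabla_xF(x,y)\|\le\tfrac15\|x-a\|.$$

Call a pass *accepted* if the test in line 12 succeeds. In such a pass let $p=\Pi_K(c)$ and $b^+=(1-\alpha)b+\alpha p$. Then $\|b^+-y\|\le2\alpha\tau$. By (1), (2) and smoothness,
$$F(x,b^+)\ge(1-\alpha)\big[v(a,b)+\tfrac14\|x-a\|^2\big]+\alpha F_{x,y}(p)-2\alpha^2\tau^2,$$
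$$\|\nabla_xF(x,b^+)\|^2\le\tfrac2{25}\|x-a\|^2+8\alpha^2\tau^2.$$
Now $(1-\alpha)/4\ge2/25$, and $F_{x,y}(p)\ge v_0+3\Gamma/4\ge v(a,b)+\Gamma/2$. Subtracting gives
$$v(x,b^+)\ge v(a,b)+\tfrac12\alpha\Gamma-10\alpha^2\tau^2=v(a,b)+\frac{\Gamma}{4N}.$$
So $v(a,b)$ never decreases, and at most $N$ passes are accepted.

By Lemma 0.8(c), every other pass either empties $K$ or multiplies $W_\tau(K)$ by at most $3/4$. Since $B^2/\Gamma\le N^3/8$, we have $w/\tau\le B/(3\tau)\le\sqrt5N/3$. By Lemma 0.8(a), the number of these passes is at most
$$1+\frac{w}{\tau\ln(4/3)}\le3N+1.$$

If the phase ends with $v(a,b)\ge v_0+\Gamma/4$, the claim follows. Otherwise $K$ is empty, so some cut removed $y^*$. Then (1) gives $F^*<v_0+3\Gamma/4\le v(a,b)+3\Gamma/4$. □

**Lemma 0.10** (Complexity in terms of the width). *Under items 1 and 3 of Assumption 0.2 with $\ell=1$, Algorithm 2 returns an $\varepsilon$-stationary point after $O\big((1+\Delta/\varepsilon^2)(1+w/\varepsilon)^{2/3}\big)$ calls.*

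*Proof.* Consider one outer iteration and put $r=\|z-x^*\|$. Strong convexity gives
$$\|x^*-x(y_0)\|\le\|\nabla_xF(x^*,y_0)\|\le\|y_0-y^*\|\le B.$$
After $k$ steps of line 4, the gradient norm is thus at most $3\cdot2^{-k}(r+B)$. Since $B\ge\varepsilon$, this line costs $O(1+r^2/\varepsilon^2)$ calls.

After line 5, (1) gives $F(a,b)\ge F^*-B^2/2$, while $\|\nabla_xF(a,b)\|\le2B$. Hence $F^*-v(a,b)\le5B^2$, and Lemma 0.9 applies to each phase in turn. A pass costs at most six calls, and $N\le4(B^2/\Gamma)^{1/3}$. Summing a geometric series, the phases cost $O((B/\varepsilon)^{2/3})$ calls.

When the phases finish, (2) with $x=x^*$ gives
$$\tfrac14\|a-x^*\|^2\le F^*-v(a,b)\le\varepsilon^2/256,$$
so $\|a-x^*\|\le\varepsilon/8$. If the algorithm returns $z$, then $\|\nabla\Phi_{1/2}(z)\|=2r\le\varepsilon$. Otherwise $r>\varepsilon/4$, and
$$\Phi_{1/2}(a)\le\Phi(x^*)+\|x^*-a\|^2\le\Phi_{1/2}(z)-r^2+\frac{\varepsilon^2}{64}\le\Phi_{1/2}(z)-\frac34r^2.$$
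The iterations that do not return therefore satisfy $\sum r^2\le4\Delta/3$, and there are $O(\Delta/\varepsilon^2)$ of them. Adding the costs proves the lemma. □

We turn to the lower bounds. Their basic component is a convex function that is hard to make small, although it is bounded above by a constant. This bound lets the primal variable switch the function on and off without spoiling smoothness.

**Definition 0.11** (Lock). Fix $N\ge1$, put $\delta=1/(4N)$, and take data $\omega_j=(s_j,E_j)\in\{\pm1\}\times[0,\infty)$ for $j\le N$. For $u\in\mathbb R^N$ define
$$X_j(u)=E_j+s_ju_j,\qquad H(u)=10-10\min_{\pi\in\Sigma_N}\Big\{\langle\pi,X(u)\rangle+\frac\delta2\|\pi\|^2\Big\}.$$
The lock $H$ is *closed* at $u$ if $H(u)>5$. Its *active set* is $A(u)=\{j:X_j(u)<\min_kX_k(u)+\delta\}$.

**Lemma 0.12** (Properties of a lock).

*(a) $H$ is convex, $\|\nabla H\|\le10$, and $\nabla H$ is $40N$-Lipschitz. Also $H\le20$ on $[-1,1]^N$ and $H(s)\le0$.*

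*(b) If $X_j(u)\le1/4$ for some $j$, the lock is closed at $u$.*

*(c) $\nabla H(u)$ is supported on $A(u)$. Both $H(u)$ and $\nabla H(u)$ are determined by $u$, $A(u)$ and $(\omega_j)_{j\in A(u)}$.*

*Proof.* The minimum is concave in $X$. Its gradient is the minimizer $\pi=\Pi_{\Sigma_N}(-X/\delta)$, which has norm at most 1 and is $1/\delta$-Lipschitz in $X$. Its value lies between $\min_jX_j$ and $\min_jX_j+\delta/2$. This proves (a) and (b).

The minimizer has the form $\pi_j=(\mu-X_j)_+/\delta$. Since all $\pi_j\le1$, we have $\mu\le\min_jX_j+\delta$. So $\pi$ is supported on $A(u)$, and it also solves the problem restricted to those indices. □

**Lemma 0.13** (A random lock stays closed). *Let the $s_j$ be uniform signs and the $E_j$ standard exponentials, all independent. Let a deterministic strategy choose $u^1,u^2,\ldots\in[-1,1]^N$, learning $A(u^i)$ and the data on this set after each query. There are universal $c_1>0$ and $N_0$ such that, for $N\ge N_0$ and $t=\lceil c_1N\rceil$, the lock is closed at all of $u^1,\dots,u^t$ with probability at least $1/2$.*

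*Proof.* Let $J_r=A(u^1)\cup\dots\cup A(u^r)$. For a fixed nonempty $J$, the *$J$-run* is the run of the strategy against the lock that keeps only the indices in $J$, with the same $\delta$. Its queries $u^i_J$ and its minima $\mu^i_J=\min_{j\in J}X_j(u^i_J)$ depend only on $\omega_J$. Induction on the queries shows that $J_r=J$ exactly when both of the following hold:

- the first $r$ active sets of the $J$-run cover $J$;
- $X_j(u^i_J)\ge\mu^i_J+\delta$ for all $i\le r$ and $j\notin J$.

In that case the true run and the $J$-run have the same first $r$ answers.

*Few indices are revealed.* Condition on all signs, on $J_r=J$ and on $\omega_J$. This fixes $u^{r+1}$. By the description above, the $E_j$ with $j\notin J$ are independent exponentials, each conditioned to exceed a fixed threshold. So the values $X_j(u^{r+1})$, $j\notin J$, are independent and have densities at most 1. The same holds for $r=0$ and $J=\emptyset$.

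A new active index $j$ either attains the minimum of these values, or lies within $\delta$ above the minimum of the others. Almost surely only one index does the former. Each index does the latter with probability at most $\delta$. Hence
$$\mathbb E|J_{r+1}\setminus J_r|\le1+N\delta\le2,\qquad\text{and so}\qquad\mathbb P(|J_t|>8t)\le\tfrac14.$$

*Few indices do not open the lock.* We use a union bound of the kind familiar from sample compression. Take $c_1$ small and $N_0$ large, so that $8t\le N/2$, and fix $J$ with $|J|\le8t$. Given $\omega_J$, the events $\{X_j(u^i_J)\le1/4\}$ for $j\notin J$ are independent. Each has probability at least $\frac12(1-e^{-1/4})>0.1$.

By Lemma 0.12(b), the full lock fails to be closed at $u_J^i$ with probability at most $0.9^{N/2}$. Summing over $i\le t$ and over $J$,
$$\mathbb P\big(|J_t|\le8t\text{ and }H(u^i)\le5\text{ for some }i\le t\big)\le t\Big(\frac{eN}{8t}\Big)^{8t}0.9^{N/2}.$$
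This is at most $1/4$ for small $c_1$ and large $N_0$. □

Next we place one lock on each link of a chain.

**Definition 0.14** (Locked Chain). Fix smooth scalar functions with the following properties.

- $\psi$ is nondecreasing, equals 0 on $(-\infty,\frac12]$ and equals 1 on $[1,\infty)$.
- $\phi$ is nondecreasing with values in $[0,4]$. It has $\phi'=1$ on $[-1,1]$ and $\phi'=0$ outside $[-2,2]$.
- $S$ is convex and nondecreasing, equals 0 on $(-\infty,0]$, and $S(t)=t-\frac12$ for $t\ge1$.
- $\vartheta=1$ on $[0,1]$, and $0<\vartheta(t)\le2/t$ for $t>0$, with equality for $t\ge3$.

Let $x\in\mathbb R^{T\times P}$ and fix indices $I_1,\dots,I_T\in\{1,\dots,P\}$. Put $R=C_1\sqrt T$, with a universal $C_1\ge1$ chosen below, and $\rho(x)=\vartheta(\|x\|/R)\,x$. Define $\zeta_0=1$, $\zeta_i=\rho(x)_{i,I_i}$, and
$$h(x)=\begin{cases}\|x\|^2/4,&\|x\|\le R,\\ R\|x\|/2-R^2/4,&\|x\|>R,\end{cases}\qquad\gamma_i(\zeta)=1-\psi\Big(16\sum_{j=i}^T(\zeta_j-\tfrac14)_+^2\Big).$$

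Let $U\subseteq[-1,1]^d$ be compact and convex, with $0\in U$. Let each of $H_1,\dots,H_T$ be a lock applied to $N$ of the coordinates of $u$, and assume $\min_UH_i\le0$. The locked chain is
$$\bar f(x,u)=h(x)-\sum_{i=1}^T\psi(\zeta_{i-1})\Big[\phi(\zeta_i)+\gamma_i(\zeta)\,S\big(H_i(u)-\phi(\zeta_i)\big)\Big].$$
Let $\bar f_k$ be the same expression with the sums over $i$ and $j$ stopped at $k$. It depends on $(I_i,H_i)$ only for $i\le k$.

**Lemma 0.15** (Properties of the chain). *For a universal $C_0\ge1$, the following hold on $\mathbb R^{T\times P}\times U$.*

*(a) $\bar f$ is concave in $u$, $C_0\sqrt T$-Lipschitz in $x$, and $C_0$-smooth as a function of $(x,\sqrt Nu)$.*

*(b) $\bar\Phi=\max_{u\in U}\bar f(\cdot,u)$ is $C_0$-smooth, and $\bar\Phi(0)-\inf\bar\Phi\le4T$.*

*(c) If $\zeta_T<1$, then $\|\nabla\bar\Phi(x)\|\ge1/2$.*

*(d) Let $1\le k\le T$. If $\zeta_j<1/4$ for all $j\ge k$, then $\bar f=\bar f_k$ near $(x,u)$. If also $H_k(u)>5$, then near $(x,u)$*
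$$\bar f=\bar f_{k-1}-\psi(\zeta_{k-1})\big(H_k(u)-\tfrac12\big).\tag{3}$$

*Proof.* Write $\bar f=h+G-\sum_i\Xi_i$, where
$$G(\zeta)=-\sum_i\psi(\zeta_{i-1})\phi(\zeta_i),\qquad\Xi_i=\chi_i\,S\big(H_i(u)-\phi(\zeta_i)\big),\qquad\chi_i=\psi(\zeta_{i-1})\gamma_i(\zeta)\ge0.$$
If $\chi_i\ne0$, then $\zeta_{i-1}>\frac12$ and $\zeta_j<\frac12$ for all $j\ge i$. So *at most one $\chi_i$ is nonzero at any point*.

(a) Each $\Xi_i$ is convex in $u$, which gives concavity.

The argument $q$ of $\psi$ in $\gamma_i$ has a 32-Lipschitz gradient, with $\|\nabla q\|=8\sqrt q$. Since $\psi$ is constant for $q\ge1$, the gradient of $\gamma_i$ is bounded and Lipschitz with universal constants. In the variables $(\zeta,\sqrt Nu)$, the same holds for $S(H_i-\phi)$ by Lemma 0.12(a), and this factor takes values in $[0,20]$. Thus each $\nabla\Xi_i$ is bounded and Lipschitz with universal constants.

Wherever $\chi_i=0$ we have $\nabla\chi_i=0$, because $\chi_i\ge0$, and hence $\nabla\Xi_i=0$. At any two points, at most two of the $\Xi_i$ therefore have a nonzero gradient. So $\nabla\sum_i\Xi_i$ is also bounded and Lipschitz with universal constants.

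The Hessian of $G$ is tridiagonal with bounded entries, and $\|\nabla G\|=O(\sqrt T)$. In every dimension, the first and second derivatives of $\rho$ have operator norms $O(1)$ and $O(1/R)$. Composing with $\rho$ gives gradient norm $O(\sqrt T)$ and smoothness $O(1+\sqrt T/R)=O(1)$, with constants independent of $C_1\ge1$. We now fix $C_1$ so that
$$R/2\ge1+\sup_x\|\nabla_xG(\zeta(x))\|.\tag{4}$$
Finally, $h$ is $\frac12$-smooth and $R/2$-Lipschitz.

(b) At a given $x$, at most one $\Xi_i$ can be nonzero. It is nonnegative, and it vanishes at any $u$ with $H_i(u)\le0$. Thus $\bar\Phi=h+G$. This function is smooth by the proof of (a), is at most 0 at the origin, and is at least $-4T$ everywhere.

(c) If $\|x\|\ge R$, use (4). Otherwise $\rho$ is the identity near $x$. Let $i$ be the first index with $\zeta_i<1$. Then $\psi(\zeta_{i-1})=1$, and
$$\frac{\partial\bar\Phi}{\partial x_{i,I_i}}\le\frac{\zeta_i}2-\phi'(\zeta_i)\le-\frac12.$$
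The last inequality uses $\phi'=1$ when $\zeta_i\in[-1,1)$, and $\phi'\ge0$ when $\zeta_i<-1$.

(d) Near the point, $\psi(\zeta_j)=(\zeta_j-\frac14)_+=0$ for all $j\ge k$. This gives $\bar f=\bar f_k$ and $\gamma_k=1$, and the first $k-1$ links agree with those of $\bar f_{k-1}$. If $H_k(u)>5$, the argument of $S$ in link $k$ exceeds 1. The bracket in that link then equals $H_k(u)-\frac12$. □

**Lemma 0.16** (Scaling). *In the parameter range of Theorem 0.6(ii), put*
$$\lambda=\frac{15C_0\varepsilon}{\ell},\qquad T=\Big\lfloor\frac{\ell\Delta}{(30C_0\varepsilon)^2}\Big\rfloor.$$
*For a linear isometry $V:\mathbb R^d\to\mathbb R^n$, define*
$$\mathcal Y=y_0+\lambda\sqrt N\,VU,\qquad f(x,y)=\frac{\ell\lambda^2}{C_0}\,\bar f\Big(\frac x\lambda,\frac{V^\top(y-y_0)}{\lambda\sqrt N}\Big).$$
*Then items 1 and 3 of Assumption 0.2 hold with $x_0=0$. Moreover, $\|\nabla\Phi_{1/2\ell}(x)\|\ge5\varepsilon$ whenever $\zeta_T(x/\lambda)<1$.*

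*Proof.* By Lemma 0.15, $f$ is concave in $y$, and both $f$ and $\Phi$ are $\ell$-smooth. The Lipschitz constant in $x$ is at most $\ell\lambda\sqrt T\le\sqrt{\ell\Delta}\le L$. The gap of the envelope is at most the gap of $\Phi$, which is at most $4T\ell\lambda^2/C_0\le\Delta$.

As $\Phi$ is smooth, $\nabla\Phi_{1/2\ell}(x)=\nabla\Phi(\operatorname{prox}(x))$. So when $\zeta_T(x/\lambda)<1$,
$$\frac{15\varepsilon}2=\frac{\ell\lambda}{2C_0}\le\|\nabla\Phi(x)\|\le\|\nabla\Phi(\operatorname{prox}(x))\|+\ell\|x-\operatorname{prox}(x)\|=\frac32\|\nabla\Phi_{1/2\ell}(x)\|.\qquad\square$$

Part (iii) needs a set on which projections reveal no new coordinates, and which has small KL diameter after a rotation.

**Lemma 0.17** (Staircases in the simplex). *Let $N$ be a power of two, $d=NT$, and*
$$U=\operatorname{conv}\big(\{0\}\cup\{e_{i,1}+\dots+e_{i,j}:i\le T,\ j\le N\}\big).$$
*Let $y_0\in\Sigma_{2d}$ be uniform and suppose that $12\lambda N\le1$. Then, for some linear isometry $V$, the set $y_0+\lambda\sqrt N\,VU$ lies in $\Sigma_{2d}$ and has KL diameter at most $12\lambda N\ln(4d)$.*

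*Proof.* Let $V_1$ expand each block in the orthonormal Haar basis of $\mathbb R^N$. This basis consists of $N^{-1/2}\mathbf 1$ and the vectors $|I|^{-1/2}(\mathbf 1_{I_{\rm left}}-\mathbf 1_{I_{\rm right}})$, for dyadic intervals $I$ with $|I|\ge2$.

All Haar coefficients of $e_1+\dots+e_j$ are nonnegative, and the constant coefficient is at most $\sqrt N$. For each length, only an interval containing both $j$ and $j+1$ has a nonzero coefficient, and that coefficient is at most $\sqrt{|I|}/2$. The coefficients thus sum to at most $3\sqrt N$. By convexity, every $a\in\lambda\sqrt N\,V_1U$ satisfies $a\ge0$ and $\|a\|_1\le3\lambda N\le\frac14$.

Write $a=a_\perp+\bar a\mathbf 1$, where $\bar a$ is the mean entry, and define
$$V_2a=\big(a_\perp+\bar a\mathbf 1/\sqrt2,\;-\bar a\mathbf 1/\sqrt2\big)\in\mathbb R^{2d}.$$
This is a linear isometry into the vectors with zero sum. For $a$ as above, every entry of $V_2a$ is at least $-\bar a\ge-1/(4d)$, and $\|V_2a\|_1\le2\|a\|_1$.

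Take $V=V_2V_1$. Points $p,q$ of the resulting set are probability vectors with entries in $[1/(4d),1]$. Therefore
$$D_{\rm KL}(p\,\|\,q)\le\sum_i(p_i-q_i)\ln\frac{p_i}{q_i}\le\|p-q\|_1\ln(4d)\le12\lambda N\ln(4d).\qquad\square$$

**Theorem 0.18** (Main, restated). *Under Assumption 0.2, with exact values and gradients, (i) Algorithm 2 needs $O\big((1+\ell\Delta/\varepsilon^2)(1+\ell D/\varepsilon)^{2/3}\big)$ calls. If $D\le1$, $L^2\ge\ell\Delta$ and $\varepsilon\le c_0\min\{\ell D,\sqrt{\ell\Delta}\}$, then in the worst case (ii) randomized algorithms need $\Omega(\ell^{5/3}D^{2/3}\Delta/\varepsilon^{8/3})$ calls, and (iii) projected span methods need $\Omega(\ell^2D^2\Delta/(\varepsilon^3\Lambda))$ calls.*

*Proof.* **Part (i).** Apply Lemmas 0.7 and 0.10 to $f/\ell$, with accuracy $\varepsilon/\ell$ and gap $\Delta/\ell$.

**Part (ii).** We use Lemma 0.16 with
$$N=\big\lfloor(D/(5\lambda))^{2/3}\big\rfloor,\qquad U=[-1,1]^N,\qquad Vu=(u,-u)/\sqrt2,$$
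and uniform $y_0\in\Sigma_{2N}$. For small $c_0$ we have $N\ge N_0$ and $T\ge4$.

The points of $\mathcal Y$ have entries $(1\pm\theta u_j)/(2N)$, where $\theta=\sqrt2\lambda N^{3/2}\le D/3$. They are probability vectors, and
$$D_{\rm KL}(p\,\|\,q)\le\sum_i\frac{(p_i-q_i)^2}{q_i}\le\frac{4\theta^2}{1-\theta}\le D^2.$$

Let $t=\lceil c_1N\rceil$ and $P=\lceil128\,tT^2R^2\rceil$. Draw the $I_i$ uniformly from $\{1,\dots,P\}$ and the locks $H_i$ as in Lemma 0.13, all independently. Every lock acts on the same cube $U$. Every realization satisfies Assumption 0.2.

Consider an algorithm with $Q$ calls, where $Q+1\le tT/2$, and fix its seed. We work in the unscaled variables $(x,u)$. Treat the output, paired with $u=0$, as query $Q+1$, and repeat that query forever.

We run the algorithm against a simulated oracle with stages $k=1,\dots,T$. In stage $k$, a query with $H_k(u)>5$ is answered using the right side of (3). The first query with $H_k(u)\le5$ is answered using $\bar f_k$, and it is the last query of that stage. After stage $T$, answers use $\bar f$.

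*The stages are long.* Call a stage *short* if it is reached and ends within $t$ queries. Condition on all the $I_i$ and on $H_1,\dots,H_{k-1}$. By Lemma 0.12(c), the queries of stage $k$ follow a strategy of the kind in Lemma 0.13. So stage $k$ is short with conditional probability at most $1/2$.

The number of stages that are not short therefore stochastically dominates $\mathrm{Bin}(T,\frac12)$. With probability at least $1/2$ it is at least $T/2$. In that case query $Q+1$ belongs to one of the stages $1,\dots,T$.

*The simulation is faithful.* Fix $r\le Q+1$ and $j\le T$. The event that query $r$ belongs to a stage at most $j$ is determined by the locks and $I_1,\dots,I_{j-1}$. On this event, so is the query itself. Since $\|\rho(x)\|\le2R$, at most $64R^2$ entries of $\rho(x)$ reach $1/4$. Hence
$$\mathbb P\big(\text{query }r\text{ is in a stage}\le j\text{ and has }\zeta_j\ge\tfrac14\big)\le64R^2/P.$$
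The union of these events over $r$ and $j$ has probability at most $1/4$. Outside this union, Lemma 0.15(d) and induction show that the simulated and true runs coincide.

So with probability at least $1/4$, the true output has $\zeta_T<1/4$. By Lemma 0.16, the average of $\|\nabla\Phi_{1/2\ell}(\hat x)\|$ over the instance and the seed is at least $5\varepsilon/4$. The algorithm therefore fails on some fixed instance. Finally, $tT/2-1\ge tT/4$, which is at least a universal multiple of $\ell\Delta\varepsilon^{-2}(\ell D/\varepsilon)^{2/3}$.

**Part (iii).** For small $c_0$ we have $\Lambda\ge1$. If $D^2<12\lambda\Lambda$, then
$$\frac{\ell D^2}{\varepsilon\Lambda}<180C_0\le\Big(\frac{\ell D}\varepsilon\Big)^{2/3},$$
and the claim follows from part (ii).

Otherwise, let $N$ be the largest power of two with $12\lambda N\Lambda\le D^2$. Then $4N\le\ell/\varepsilon$ and $T\le\ell\Delta/\varepsilon^2$, so $\ln(4NT)\le\Lambda$. Take $U$ and $V$ from Lemma 0.17, and take $P=1$. Let $H_i$ act on block $i$, with $s_j=1$ and $E_j=(j-1)\delta$. It is nonpositive at the vertex $e_{i,1}+\dots+e_{i,N}$. By Lemmas 0.16 and 0.17, the instance satisfies Assumption 0.2.

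All dual gradients lie in the range of $V$, and
$$\Pi_{\mathcal Y}(y_0+\lambda\sqrt N\,Vu)=y_0+\lambda\sqrt N\,V\Pi_Uu.$$
We may therefore follow a projected span method in the variables $(x,u)$. Order the coordinates as
$$u_{1,1},\dots,u_{1,N},\,x_1,\,u_{2,1},\dots,u_{2,N},\,x_2,\,\dots,\,x_T.$$
We show by induction that after $q$ calls, both subspaces are supported on the first $q$ coordinates.

*Projections add no coordinate.* Setting a final segment of the $u$-coordinates to zero maps vertices of $U$ to vertices, so it maps $U$ into itself. If $u$ vanishes on that segment, this operation does not increase the distance to $u$. By uniqueness of the projection, $\Pi_Uu$ also vanishes there.

*A call adds at most one coordinate.* Note that $\nabla h(x)$ is a multiple of $x$, and that $\nabla\zeta_i\in\operatorname{span}\{e_i,x\}$. There are two cases.

- Coordinate $q+1$ is $x_k$. Then $\zeta_j=0$ for all $j\ge k$, so $\bar f=\bar f_k$ near the query. Its gradient involves no coordinate after $x_k$.
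- Coordinate $q+1$ is $u_{k,j}$. In lock $k$ we then have $X_{j'}=(j'-1)\delta$ for all $j'\ge j$. In particular $X_j<1/4$, so the lock is closed and (3) applies. Every $j'>j$ is inactive, because $X_{j'}\ge X_j+\delta$. By Lemma 0.12(c), the gradient involves no coordinate after $u_{k,j}$.

After fewer than $T(N+1)$ calls, the last coordinate of the output is therefore zero, and so $\zeta_T=0$. Lemma 0.16 gives $\|\nabla\Phi_{1/2\ell}(\hat x)\|\ge5\varepsilon$. Since $N\ge D^2/(24\lambda\Lambda)$, this proves part (iii). □
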